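\documentclass[12pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\onecolumn
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}

\title{Jointly Gaussian Codewords from a Doubly Symmetric Binary Source: the Optimal Rate up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two encoders observe the components of a doubly symmetric binary source with correlation $\rho\in(0,1)$. They have private randomness and cannot communicate. Their outputs must approach, in total variation, an iid sequence of jointly Gaussian pairs with correlation $r$. We show that for $0<r\le\rho$ the optimal number of Gaussian pairs per source pair equals $(\rho-r)/r$ up to factors that depend only on $\rho$. In particular the rate vanishes linearly at the maximal correlation, although a single pair with $r=\rho$ can be approximated arbitrarily well. The converse is explicit, and it holds even if only the mean square error per symbol must vanish. As an application, closed form sufficient conditions are obtained for sending this source over a Gaussian multiple access channel at bandwidth ratios below the optimal rate.
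\end{abstract}

\section{Introduction and Survey}
Correlated inputs add coherently on a Gaussian multiple access channel (GMAC), and for a given covariance the output entropy is largest when they are jointly Gaussian. Sensors with correlated discrete observations would therefore like to convert them into correlated Gaussian codewords. Rajesh, Sharma and Varshneya \cite{rsv} proposed such a conversion. They map each source letter to a Gaussian mixture and fit the mixtures numerically. They also showed that the correlation $r$ of the codewords must satisfy $r^2\le 1-e^{-2I(U_1;U_2)}$.

A map of this kind is always approximate. The joint law produced from $k$ pairs of uniform bits is at most $2^k$ times the product of its marginals, and no such bound holds for a correlated Gaussian pair. Over a long codeword the errors accumulate. One is thus led to ask how many source letters an arbitrary block scheme must spend per Gaussian symbol, and how this number grows with $r$. This paper answers the question, up to constant factors, for the doubly symmetric binary source.

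We first recall what is known. Cover, El Gamal and Salehi \cite{ces} gave sufficient conditions for sending correlated sources over a multiple access channel with correlation preserving codebooks. Kang and Ulukus \cite{ku} restricted the possible input distributions by a spectral method. Lapidoth and Tinguely \cite{lt} used maximal correlation to bound the coherent gain on the GMAC.

Converting one joint distribution into another without communication is called non-interactive simulation; see the survey \cite{stw}. The optimal rate is known when the target is a common bit (G\'acs and K\"orner \cite{gk}) and when the source is a common bit (Wyner \cite{wyner}). Gaussian targets made from perfect common randomness are studied in \cite{xlc}, \cite{yu}. For a general source, Witsenhausen \cite{wit} showed that one Gaussian pair can be approximated if and only if its correlation does not exceed the maximal correlation of the source. Kamath and Anantharam \cite{ka} obtained impossibility results from hypercontractivity. They note, for finite alphabets, that the optimal rate is open, as is the question whether simulating one sample implies a positive rate. The subsequent works \cite{gks}, \cite{dmn}, \cite{gkr}, \cite{wang} bound the number of source letters needed for one sample. These results do not determine the order of the rate for a Gaussian target.

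Our contribution is to show that this order is $(\rho-r)/r$. The main content is the linear law as $r\uparrow\rho$, in both directions. The converse shows that one source letter can have correlation at most $O(\sqrt{\rho-r})$ with any unit projection of the output. The scheme refines a block of weakly correlated Gaussian pairs and spends $O(1/(\rho-r))$ letters on each. We do not find the best constants, and we do not treat other sources.

Section II gives the model and the main theorems. Section III describes the coding scheme, and Section IV applies it to the GMAC. Section V concludes. The theorems are proved in Appendix A and the lemmas in Appendices B and C.

\section{Generation of Gaussian codewords from correlated bits}
Let $\{(U_{1j},U_{2j}),j\ge1\}$ be iid pairs of uniform $\pm1$ random variables with $E[U_{1j}U_{2j}]=\rho\in(0,1)$. Encoder $i$ observes $U_i^n$. It has unlimited private randomness and outputs $X_i\in\mathbb{R}^m$. There is no common randomness. Write
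\[
\Sigma_r=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad G_r=\N(0,\Sigma_r).
\]
Since an encoder can negate its output, we take $r>0$. Logarithms are natural. In a sum of random vectors, $\N(0,K)$ denotes fresh private Gaussian noise with covariance $K$.

$Definition$: Rate $R$ is \emph{achievable} at correlation $r$ if there are encoders with $m=\lfloor nR\rfloor$ for which the total variation distance between the law of $(X_1,X_2)$ and $G_r^{\otimes m}$ tends to zero as $n\to\infty$. The supremum of such rates is $R(r)$. Rate $R$ is \emph{weakly achievable} if instead $(X_1,X_2)$ can be coupled with $(\bar X_1,\bar X_2)\sim G_r^{\otimes m}$ so that $E\|X_i-\bar X_i\|^2=o(m)$, $i=1,2$.

The main result is the following.

\begin{theorem}\label{t1}
For every $\rho\in(0,1)$ there are constants $0<c<C<\infty$, depending only on $\rho$, such that
\begin{equation}
c\,\frac{\rho-r}{r}\le R(r)\le C\,\frac{\rho-r}{r},\qquad 0<r\le\rho .
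\end{equation}
For $r\ge\rho$, $R(r)=0$.
\end{theorem}
$Proof$: See Appendix A.\hfill$\blacksquare$

The upper bound has an explicit form, which is valid under the weaker criterion also.

\begin{theorem}\label{t2}
Let $R$ be achievable or weakly achievable at correlation $r$. Then $R\le(2\rho\ln2)/r$. If $\rho^2<r\le\rho$, then also
\begin{equation}\label{up}
R\le 2\ln\Big(\frac{2}{1-\rho}\Big)\cdot\frac{\rho^2-r^2}{r^2}\cdot\frac{\rho^2-\rho^4}{r^2-\rho^4}.
\end{equation}
\end{theorem}
$Proof$: See Appendix A.\hfill$\blacksquare$

The bound \eqref{up} comes from the tails. Suppose that one bit has correlation $\beta$ with a projection of the output. At deviations of order $1/\beta$ it can no longer imitate a Gaussian variable, and the gap $\rho-r$ must make up the difference. These deviations are rare, but at a fixed rate their probability does not vanish with $n$.

At $r=\rho$ one sample can be simulated \cite{wit}, yet the rate is zero. Thus, for this source and Gaussian targets, the implication asked about in \cite{ka} fails at $r=\rho$ and at no other positive $r$.

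\subsection{Example}
Let $P(U_1=U_2)=2/3$, so that $\rho=1/3$. This source is used in \cite[Sec.~II]{rsv}. With one Gaussian pair per source pair, the mutual information bound of \cite{rsv} allows $r$ up to $0.327$. At $r=0.29$ the right side of \eqref{up} is less than $0.98$. Hence no scheme of any block length has rate one at $r\ge0.29$.

\section{A coding scheme}
The scheme starts from Gaussian pairs of small correlation.

\begin{lemma}\label{l1}
There is $c_0\in(0,\rho)$, depending only on $\rho$, such that rate $c_0/r$ is achievable for every $0<r\le c_0$.
\end{lemma}
$Proof$: See Appendix B.\hfill$\blacksquare$

We call a pair with law $G_{c_0}$ a \emph{weak pair}. By Lemma \ref{l1} it costs one source pair. Local processing does not increase total variation, so we may treat the weak pairs as exact. By flipping bits at random, the encoders can also turn a source pair into a bit pair of any correlation $\gamma\in[c_0,\rho]$.

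We want to mix fresh bits into a Gaussian pair and keep it exactly Gaussian. Each encoder will add a quantity $Z_i$, and will also reduce by $\tau_i$ the variance of a private noise to be added later. A \emph{rule} for encoder $i$ is a randomized map that produces $(Z_i,\tau_i)$ from a real input $x_i$ and from the encoder's share of some auxiliary pairs. The auxiliary pairs are independent of the inputs.

\begin{lemma}\label{l2}
For every $\epsilon>0$ there are $L$, $k$ and $v_0>0$, depending only on $\rho$ and $\epsilon$, with the following property. For $\gamma\in[c_0,\rho]$ and $0<v\le v_0$ there are rules with $0\le\tau_i\le L$, using $k+5$ bit pairs of correlation $\gamma$ and three weak pairs, such that

(a) for every $\theta\in\mathbb{R}^2$, if $(x_1,x_2)\sim\N(\Sigma_\gamma\theta,vI)$ then
\[
E\prod_{i=1}^2\exp\big(\theta_iZ_i-\tau_i\theta_i^2/2\big)=\exp\big(\theta^T\Sigma_\gamma\theta/2\big);
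\]

(b) if $x_i\sim\N(s,v)$ with $|s|\le\sqrt v$, then $E[\tau_i]\le\epsilon v$.
\end{lemma}
$Proof$: See Appendix C.\hfill$\blacksquare$

It is essential that $L$ and $k$ stay bounded as $v\to0$. The rules lead to the following refinement step.

\begin{lemma}\label{l3}
There are $t_0>0$ and $C_0$, depending only on $\rho$, with the following property. Let $\gamma\in[c_0,\rho]$ and $0<t\le t_0$. From $m$ iid pairs of law $\N(0,\Sigma_\gamma+tI)$ and at most $C_0m/t$ further source pairs, the encoders can produce $m$ iid pairs of law $\N(0,\Sigma_\gamma+\frac t2I)$, with total variation error tending to zero as $m\to\infty$.
\end{lemma}
$Proof$: See Appendix B.\hfill$\blacksquare$

We now describe the encoders of Lemma \ref{l3}. Apply Lemma \ref{l2} with $\epsilon=1/20000$, and enlarge $L$ so that $L\ge1+1/c_0$. Put $t_0=\min(1,v_0/17)$ and
\[
b=\frac{t}{500L},\qquad \nu=\frac{16t}{b},\qquad v=b\Big(\nu+1+\frac{\gamma}{c_0}\Big)\le17t,\qquad J=\lceil 3/b\rceil .
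\]
Encoder $i$ keeps a \emph{state} $(X_i,T_i)$, where $X_i\in\mathbb{R}^m$ and $T_i$ is a positive semidefinite matrix. Informally, $X_i$ is an ideal codeword of correlation $\gamma$ plus noise of covariance $T_i$. Initially $X_i$ is the given Gaussian vector and $T_i=tI$.

There are $J$ rounds. Each has its own orthogonal matrix $O$, which is part of the code, and consists of three steps.

(1) Draw $Y_i=X_i+\N(0,\nu I-T_i)$ and set
\begin{equation}\label{read}
X_i^+=Y_i+\nu(\nu I-T_i)^{-1}(X_i-Y_i),\qquad T_i^+=\nu^2(\nu I-T_i)^{-1}-\nu I .
\end{equation}

(2) Take $m$ fresh weak pairs $(\omega_1,\omega_2)$ and form $x_i=\sqrt b\,\big(OY_i+(-1)^i\sqrt{\gamma/c_0}\,\omega_i\big)$. Apply the rule to each coordinate of $x_i$, with fresh auxiliary pairs. This gives $Z_i,\tau_i\in\mathbb{R}^m$.

(3) With $D_i=O^T\mathrm{diag}(\tau_i)O$, replace the state by
\begin{equation}\label{upd}
X_i=\frac{X_i^++\sqrt b\,O^TZ_i}{\sqrt{1+b}},\qquad T_i=\frac{T_i^++bD_i}{1+b}.
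\end{equation}

An encoder \emph{aborts}, and outputs zero, if the sum of its matrices $bD_i$ so far has operator norm greater than $t/4$. Otherwise, after the last round it outputs
\begin{equation}\label{out}
X_i+\N\big(0,\tfrac t2I-T_i\big).
\end{equation}

Step (1) is the Kalman update for a Gaussian prior with the negative covariance $-T_i$. It lets an encoder take a noisy reading of an ideal codeword that it does not have. The matrices $O$ spread the occasional large entries of $\tau_i$ over all directions. Completing a covariance with Gaussian noise as in \eqref{out} is a familiar device, used for instance in lattice sampling \cite{pei}.

\section{Correlated bits over a Gaussian MAC}
Consider the channel $Y=X_1+X_2+N$ with $N\sim\N(0,1)$, average powers $P_1,P_2$, and $\kappa$ channel uses per source pair. Codebooks drawn with the above encoders attain the Gaussian sum rate expression that motivates \cite{rsv}.

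\begin{corollary}
Let $0<r<\rho$ and $\kappa<R(r)$. The source can be sent losslessly if
\begin{equation}\label{mac}
\ln2<\frac\kappa2\ln(1+P_i),\quad i=1,2,\qquad H(U_1,U_2)<\frac\kappa2\ln\big(1+P_1+P_2+2r\sqrt{P_1P_2}\big).
\end{equation}
\end{corollary}
$Proof$: Take encoders of rate $\kappa$ with exactly Gaussian marginals (see Appendix A), and scale their outputs by $\sqrt{P_i}$. By the theorem of \cite{ces} with power constraints \cite{rsv}, applied to blocks, it suffices that for some $n$
\[
nH(U_1|U_2)<I(X_1;Y|X_2,U_2^n),\qquad nH(U_1,U_2)<I(X_1,X_2;Y),
\]
and that the first inequality holds with the users exchanged. We have
\[
I(X_1;Y|X_2,U_2^n)=I(X_1;X_1+N)-I(U_2^n;X_1+N)\ge\tfrac m2\ln(1+P_1)-nI(U_1;U_2),
\]
which gives the individual conditions. Let $p$ be the density of $Y$, and $q$ its density under exactly Gaussian inputs. The probability that $p(Y)>2q(Y)$ is at most twice their total variation distance, and $-\ln p(Y)\ge0$ always. The law of large numbers for $\ln q$ now gives $h(Y)\ge h(q)-o(m)$, and the sum condition follows.\hfill$\blacksquare$

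No code has input correlation above $\rho$ \cite{wit}. So the last condition in \eqref{mac}, with $r=\rho$ and $\le$, is necessary (cf.\ \cite{lt}). By Theorem \ref{t1}, as $\kappa\to0$ the best correlation of an iid jointly Gaussian codeword ensemble is $\rho-\Theta(\kappa)$.

\section{Conclusions}
For the doubly symmetric binary source, the rate of distributed generation of jointly Gaussian codewords has been determined up to factors depending only on the source. Near the maximal correlation each Gaussian pair costs $\Theta(1/(\rho-r))$ source pairs. The exact slope of $R(r)$ at $\rho$ remains open. So does the order for other sources, since both halves of our proof use special properties of symmetric bits.

\appendices
\section{Proofs of Theorems 1 and 2}
{\bf Proof of Theorem 2}: Let $R>0$. An encoder can pass its output through a coupling of its law with $\N(0,I)$. Use a maximal coupling under the first criterion and a mean square optimal coupling under the second. The criterion continues to hold, so we may assume that $X_i\sim\N(0,I)$ exactly. Then $E\|X_i\|^4=O(m^2)$, and the first criterion implies the second by the Cauchy-Schwarz inequality. In particular $E[X_1^TX_2]=mr+o(m)$.

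Let $F_i=E[X_i|U_i^n]$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\N(0,I)$. Hence $E\|F_i\|^2\le2I(X_i;U_i^n)\le2n\ln2$. Conditioning on $U_1^n$ multiplies the Fourier coefficients of degree $d$ of $F_2$ by $\rho^d$. Therefore $E[X_1^TX_2]=E[F_1^TF_2]\le2\rho n\ln2$, which is the first bound.

$Choice~of~a~projection$: Let $\rho^2<r\le\rho$, $a_j=E[X_2U_{2j}]$ and $W=\sum_j\|a_j\|^2$. The same Fourier expansion gives $(E[X_1^TX_2])^2\le m\,(\rho^2W+\rho^4(m-W))$. Thus
\[
W\ge m\,\frac{r^2-\rho^4}{\rho^2-\rho^4}-o(m).
\]
Put $e_j=a_j/\|a_j\|$ when $a_j\ne0$. By Bessel's inequality $\sum_ja_ja_j^T\preceq I$, and so
\[
\sum_j\|a_j\|^2\sum_{i=1}^2E\big[(e_j^T(X_i-\bar X_i))^2\big]=o(m).
\]
After discarding indices whose weights $\|a_j\|^2$ total $o(m)$, the inner sum is $o(1)$ uniformly in $j$. Choose a remaining $j$ with the largest $\|a_j\|$, and let $\xi_i=e_j^TX_i$. Then $(\xi_1,\xi_2)$ has standard normal marginals and converges in law to $G_r$. Along a subsequence, $E[\xi_2U_{2j}]=\|a_j\|$ converges to some $\beta$ with
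\begin{equation}\label{beta}
\beta^2\ge R\,\frac{r^2-\rho^4}{\rho^2-\rho^4}.
\end{equation}

$The~influence~of~one~letter$: We use Borell's reverse hypercontractive inequality \cite{bor}, \cite{mor}. For positive functions $f,g$ on $\{\pm1\}^n$ and $p=1-\rho^2$, it states that
\begin{equation}\label{rhc}
E[f(U_1^n)g(U_2^n)]\ge(Ef^p)^{1/p}\exp(E\ln g).
\end{equation}
By Jensen's inequality it remains true when $f$ and $g$ also depend on private randomness.

Let $\xi_i'$ be $\xi_i$ clipped to $[-A,A]$. Then $E[\xi_2'|U_{2j}]=\beta'U_{2j}$, where $\beta'-\|a_j\|\to0$ as $A\to\infty$, uniformly in $n$. For $\theta>0$ take $f=e^{\theta\xi_1'}$ and $g=e^{-r\theta\xi_2'}$. Apply \eqref{rhc} to the letters other than $j$:
\[
E[fg\,|\,U_{1j},U_{2j}]\ge E[f^p|U_{1j}]^{1/p}\exp(-r\theta\beta'U_{2j}).
\]
Given $U_{1j}$, the event $U_{2j}=-1$ has probability at least $(1-\rho)/2$. Averaging and using Jensen's inequality,
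\[
E[fg]\ge\frac{1-\rho}{2}\,e^{r\theta\beta'}(Ef^p)^{1/p}.
\]
Let $n\to\infty$ and then $A\to\infty$. Taking logarithms,
\[
\frac{\theta^2(1-r^2)}{2}\ge r\theta\beta+\frac{\theta^2(1-\rho^2)}{2}-\ln\frac{2}{1-\rho}\qquad\text{for all }\theta>0.
\]
Hence $r^2\beta^2\le2(\rho^2-r^2)\ln\frac{2}{1-\rho}$. With \eqref{beta} this gives \eqref{up}.\hfill$\blacksquare$

{\bf Proof of Theorem 1}: Adding private noise and rescaling shows that $R(r)$ is nonincreasing. The upper bound follows from Theorem \ref{t2}: use its first bound for $r\le(\rho+\rho^2)/2$, and \eqref{up} otherwise. For $r\le c_0$ the lower bound follows from Lemma \ref{l1}.

Let $c_0<r<\rho$, and start with $m$ weak pairs. While the current correlation $r'$ is less than $r$, put $\gamma=\min(\rho,(1+t_0)r')$ and $t=\gamma/r'-1$. After scaling, the pairs have law $\N(0,\Sigma_\gamma+tI)$. Lemma \ref{l3} raises their correlation to $\gamma/(1+t/2)$.

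A step with $\gamma<\rho$ has $t=t_0$ and multiplies $r'$ by $(1+t_0)/(1+t_0/2)$. The number of these steps is therefore bounded in terms of $\rho$. Afterwards $\gamma=\rho$, the value of $t$ halves at each step, and every value used exceeds $\rho-r$. These later steps together cost at most $2C_0m/(\rho-r)$ source pairs. Finally, add noise to bring the correlation down to exactly $r$. The number of steps does not depend on $m$, so the total error tends to zero. The total cost is $O(m/(\rho-r))$, which proves the lower bound because $r>c_0$.\hfill$\blacksquare$

\section{Proofs of Lemmas 1 and 3}
{\bf Proof of Lemma 1}: We use a random polynomial code in the spirit of Sourlas \cite{sou}, and the second moment method as applied to spiked tensors in \cite{mrz}. Let $a=4\rho/(3+4\rho)$ and $\xi(q)=aq^3-(1-a)q^4$. Then $\xi(\rho)>0$ and $\xi'(\rho)=0$. For $u\in\{\pm1\}^n$ define the unit vectors
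\[
\Phi_i(u)=\big(\sqrt a\,n^{-3/2}u^{\otimes3},\ (-1)^i\sqrt{1-a}\,n^{-2}u^{\otimes4}\big).
\]
With $q=u^Tu'/n$, we have $\Phi_1(u)^T\Phi_2(u')=\xi(q)$ and $|\Phi_i(u)^T\Phi_{i'}(u')|\le|q|^3$ for all $i,i'$. Let $\eta=r/\xi(\rho)$. Draw a matrix $M$ with $m$ rows and iid standard normal entries, and let
\[
X_i=\sqrt\eta\,M\Phi_i(U_i^n)+\N(0,(1-\eta)I).
\]

Let $P_M$ be the law of the output given $M$, and let $\tilde U$ be an independent copy of the source $U$. By Fubini's theorem,
\[
1+E_M\,\chi^2(P_M\|G_r^{\otimes m})=E_{U,\tilde U}[H^m],\qquad H=\int_{\mathbb{R}^2}\frac{f_4(x,x)}{f_2(x)}\,dx .
\]
Here $f_2$ is the density of $G_r$, and $f_4$ is the centered Gaussian density with covariance
$\begin{pmatrix}\Sigma_r+D&K\\K^T&\Sigma_r+\tilde D\end{pmatrix}$.
The entries of $K$ are $\eta\,\Phi_i(U_i^n)^T\Phi_{i'}(\tilde U_{i'}^n)$. The matrix $D$ has zero diagonal and off-diagonal entry $\eta(\xi(q)-\xi(\rho))=O(r(q-\rho)^2)$, where $q$ is the empirical correlation of $U$. The matrix $\tilde D$ is defined likewise from $\tilde U$.

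Near the origin $H$ is a smooth function of $(r,D,\tilde D,K)$. It equals $1$ when $K=0$ and one of $D,\tilde D$ is zero. So for small $c_0$,
\[
\ln H\le C(\|K\|+\|D\|\|\tilde D\|)\le C'r\sum_{l=1}^6|\Delta_l|^3 .
\]
The $\Delta_l$ are $q-\rho$, $\tilde q-\rho$, and the four empirical correlations between a component of $U$ and a component of $\tilde U$. Hence $H^m\le\exp(C'c_0n\sum_l|\Delta_l|^3)$, and this bound tends to $1$ in probability. We have $|\Delta_l|\le2$, and $P(|\Delta_l|>x)\le2e^{-nx^2/2}$ by Hoeffding's inequality. So the bound is uniformly integrable if $c_0$ is small. The expected $\chi^2$ divergence therefore tends to zero, and it remains to fix a good $M$.\hfill$\blacksquare$

{\bf Proof of Lemma 3}: The scheme uses $(k+9)mJ=O(m/t)$ source pairs. If $T_i\preceq2tI$, then
\[
\frac{T_i^+}{1+b}\preceq\frac{T_i}{(1-b/8)(1+b)}\preceq(1-b/2)T_i .
\]
Thus, starting from $T_i\preceq aI$ with $a\le t$, after $l$ rounds without abort
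\begin{equation}\label{Tb}
T_i\preceq\big((1-b/2)^la+t/4\big)I .
\end{equation}
All steps are therefore well defined. The output \eqref{out} is defined when $l=J$, and for every $l$ when $a\le t/4$.

Choose the matrices $O$ independently from the Haar measure. We bound the average over these matrices of the conditional total variation error; good matrices can then be fixed. A run \emph{from level} $a\in[0,t]$ starts with $T_i=aI$ and iid pairs of law $\N(0,\Sigma_\gamma+aI)$. The actual run is from level $t$. The other levels are used only in a hybrid argument of Lindeberg type. In the analysis a run is stopped when either encoder aborts.

$Coupling~of~runs$: Say that a primed state is a \emph{raise} of an unprimed one if $T_i\preceq T_i'$ and, given the history of the unprimed run, the differences $X_i'-X_i$ are independent with laws $\N(0,T_i'-T_i)$. Two such runs can be given the same $Y_i$, $O$, $Z_i$ and $\tau_i$, and the relation then persists.

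To see this, drop the index $i$ and put $A=\nu I-T$, $A'=\nu I-T'$. Let $E_1=X'-X$ and draw $E_2\sim\N(0,A')$. Then $Y=X+E_1+E_2$ has the required law in both runs. By \eqref{read},
\[
X'^+-X^+=\nu\big(A^{-1}(E_1+E_2)-A'^{-1}E_2\big).
\]
This Gaussian vector is uncorrelated with $E_1+E_2$, hence independent of $Y$. Its covariance is $\nu^2(A'^{-1}-A^{-1})=T'^+-T^+$. The update \eqref{upd} also preserves the relation. If neither run aborts and finally $T_i'\preceq\frac t2I$, the two outputs can be taken equal.

Level $a$ is a raise of level $0$. So the probability $p_l$ of an abort within $l$ rounds is the same for all levels. Let $d_l$ be the average error of the output after $l$ rounds from level $0$, measured against $\N(0,\Sigma_\gamma+\frac t2I)^{\otimes m}$. Then $d_0=0$, and the average error of the actual run is at most $d_J+p_J$.

$One~round~from~level~0$: Here $X_i^+=X_i$ and $T_i^+=0$. Fix $O$. After rotation by $O$ the coordinates are independent. Consider one of them, with initial value $G\sim\N(0,\Sigma_\gamma)$. The weak pair in step (2) cancels the cross covariance, so the input $x$ of the rules has covariance $vI$. Tilting the law by $\exp(\theta^TG/\sqrt b)$ moves the mean of $x$ to $\Sigma_\gamma\theta$. By Lemma \ref{l2}(a),
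\[
E\Big[e^{\theta^TG/\sqrt b}\prod_ie^{\theta_iZ_i-\tau_i\theta_i^2/2}\Big]=\exp\Big(\frac{1+b}{2b}\,\theta^T\Sigma_\gamma\theta\Big).
\]
The new state has $T_i\preceq bLI\preceq\frac t4I$. Substituting $\theta=\sqrt{b/(1+b)}\,\vartheta$ identifies the moment generating function of the vectors $X_i+\N(0,\frac t4I-T_i)$. Their joint law is exactly $\N(0,\Sigma_\gamma+\frac t4I)^{\otimes m}$, for every $O$.

Thus level $t/4$ is a raise of the state after one round. Couple the remaining $l$ rounds with a run from level $t/4$, and couple that run with a run from level $0$. This gives
\begin{equation}\label{rec}
d_{l+1}\le d_l+2p_l+p_{l+1}.
\end{equation}

$Probability~of~abort$: Since $J$ does not depend on $m$, it remains to show that $p_l\to0$ for $l\le J$. We use induction. Suppose $p_l\to0$, and consider one encoder in the first $l+1$ rounds from level $0$. Put $\tau=0$ after an abort.

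In each of these rounds, barring an earlier abort, $Y$ has the law of the output \eqref{out} at that time plus $\N(0,(\nu-t/2)I)$. By \eqref{rec}, the law of $OY$ is therefore within $o(1)$ of $\N(0,(1+\nu)I)$ in total variation. Let $e=Y/\|Y\|$. The law of large numbers gives, with probability tending to one,
\begin{equation}\label{lln}
\mathrm{tr}D/m\le\epsilon v+o(1),\qquad e^TDe\le4\epsilon v .
\end{equation}
The first bound is Lemma \ref{l2}(b) with $s=0$. For the second, $e^TDe$ converges to $E[\tau\eta^2]$, where $\eta$ is a standardized coordinate of $OY$ and $x,\tau$ are the corresponding input and output of the rule. We have $E[\eta^2|x]\le1+x^2/v\le2\cosh(x/\sqrt v)$. Lemma \ref{l2}(b) with $s=\pm\sqrt v$ then gives $E[\tau\eta^2]\le2\exp(1/2)\epsilon v$.

Fix a unit vector $u$ and split it along $e$ and $e^\perp$. Then
\[
u^TDu\le2e^TDe+2\zeta^T\mathrm{diag}(\tau)\zeta ,
\]
where, given the past and this encoder's $Y$, $OY$ and $\tau$, the vector $\zeta$ is uniform on the unit sphere of $(Oe)^\perp$. Let $N\sim\N(0,I)$. Apply Jensen's inequality to the component of $N$ along $Oe$, and then to the squared length of the rest. Conditionally,
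\[
E\exp\Big(\frac{m-1}{4L}\zeta^T\mathrm{diag}(\tau)\zeta\Big)\le E\exp\Big(\frac{N^T\mathrm{diag}(\tau)N}{4L}\Big)\le\exp\Big(\frac{\mathrm{tr}D}{2L}\Big).
\]
Iterate this over the rounds and use Markov's inequality. Except with probability $\exp(-3m)$,
\[
(m-1)\sum\zeta^T\mathrm{diag}(\tau)\zeta\le2\sum\mathrm{tr}D+12Lm ,
\]
where the sums run over the rounds. The unit sphere has a $\frac14$-net of at most $9^m$ points, and the norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on the net. With \eqref{lln} and $bJ\le4$ we obtain, with probability tending to one,
\[
\Big\|\sum bD\Big\|\le24bJ\epsilon v+48bL+o(1)\le0.18\,t+o(1)<t/4 .
\]
Hence $p_{l+1}\to0$.\hfill$\blacksquare$

\section{Proof of Lemma 2}
Write $z=(\theta_1,\theta_2)\in\mathbb{C}^2$, $z^2=\theta_1^2+\theta_2^2$, $j=3-i$ and $s_i=\theta_i+\gamma\theta_j$. The four linear forms $\theta_1,s_1,\theta_2,s_2$ are pairwise non-proportional. Encoder $i$ regards a function of $z$ as a function of $(\theta_i,s_i)$.

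The parameters are chosen in this order: $\lambda\ge1$ large, $\delta\in(0,1)$ small, $k$ large, and $h=3v$ small. All estimates are uniform in $\gamma\in[c_0,\rho]$ and in the values of the bits. In this appendix $(U_{1l},U_{2l})$, $l\le k$, and the five pairs denoted by $\sigma$ are the auxiliary bit pairs of correlation $\gamma$.

We first translate the lemma into an identity between entire functions. We then solve this identity up to an error of order $1/k$, cancel the error, and check that the solution comes from probability kernels.

\subsection{From functions to rules}
A function $F(\theta,s)$ has \emph{type} $(L,p)$ if, for real arguments,
\[
F(\theta,s)=\int\exp\big(\theta y-\tau\theta^2/2-p(s-x)^2/2\big)\,d\mu(y,\tau,x)
\]
for a measure $\mu\ge0$ carried by $0\le\tau\le L$. Types add under multiplication. The constant $1$ has type $(0,p)$ for every $p>0$, so a type can always be increased.

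Suppose also that $F(0,s)\equiv1$. By uniqueness of Laplace transforms, the $x$-marginal of $\mu$ is $\sqrt{p/2\pi}\,dx$. Drawing $(Z,\tau)$ from the conditional law of $(y,\tau)$ given $x$ is then a rule, and $E\exp(\theta Z-\tau\theta^2/2)=F(\theta,s)$ when $x\sim\N(s,1/p)$.

For part (a) it thus suffices to find functions $\alpha_i$ of type $(L,1/v)$, depending on encoder $i$'s auxiliary variables, such that
\begin{equation}\label{goal}
\alpha_i|_{\theta_i=0}=1,\qquad \langle\alpha_1,\alpha_2\rangle:=e^{-z^T\Sigma_\gamma z/2}\,E[\alpha_1\alpha_2]=1 .
\end{equation}

Let $\mathcal P$ consist of the nonnegative mixtures of exponentials of real quadratic polynomials whose quadratic parts are bounded independently of $\delta,k,h$. This class is closed under sums and products. Each member has type $(\Lambda,\Lambda)$ with $\Lambda$ independent of $\delta,k,h$. Indeed, multiplication by $e^{\Lambda(\theta^2+s^2)/2}$ turns it into a mixture of Gaussian moment generating functions.

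Let $F$ be entire with $|F(\zeta)|\le Ce^{C\|\zeta\|^2}$, and let $N$ be a centered Gaussian vector with small enough covariance. The mean value property gives the classical inversion of the Weierstrass transform:
\begin{equation}\label{inv}
F(x)=E\tilde F(x+N),\qquad\text{where }\tilde F(x)=EF(x+\sqrt{-1}\,N).
\end{equation}
Call an entire function of one variable \emph{regular} if it is positive on $\mathbb{R}$ and $|F(t+\zeta)|\le CF(t)e^{C|\zeta|^2}$ for real $t$ and complex $\zeta$. Schwarz's lemma then gives $|F(t+\zeta)-F(t)|\le C'|\zeta|F(t)e^{C|\zeta|^2}$. So $\tilde F\ge F/2$ when the variance of $N$ is small in terms of $C$. In particular $F\in\mathcal P$ if $C$ does not depend on $\delta,k,h$.

\subsection{Two auxiliary functions}
The first is a positive unbiased inverse of the other encoder's exponential. Let $\Phi$ be the standard normal distribution function, and put $f_\pm(t)=e^{\mp t}\Phi(\pm t)$. Then
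\[
\iota(t;u)=f_+(t)+f_-(t)+\frac u\gamma\big(f_+(t)-f_-(t)\big)
\]
satisfies $E[\iota(t;U_{i1})e^{tU_{j1}}]=1$ and $|\iota(t;u)|\le C\exp(-|\mathrm{Re}\,t|+|\mathrm{Im}\,t|^2/2)$.

Let $a(t)$ be the convolution of $1/\cosh t$ with a narrow Gaussian density, scaled so that $a(0)=1$. As the density narrows, $a(t)\cosh t\to1$ uniformly on $\mathbb{R}$. We can therefore fix it so that
\[
Q(t;u)=a(t)+(1-a(t)\cosh t)\,\iota(t;u)\ge\frac{1}{2\cosh t},\qquad t\in\mathbb{R}.
\]
Also $|Q|\le C\exp(-|\mathrm{Re}\,t|+C|\mathrm{Im}\,t|^2)$, so $Q$ is regular. Moreover $Q=1+O(t^2)$ and $E[Q(t;U_{i1})e^{tU_{j1}}]=1$. Define
\[
S_i=\frac1{\sqrt k}\sum_{l=1}^kU_{il},\qquad q_i=e^{\theta_j^2/2}\prod_{l=1}^kQ(\theta_j/\sqrt k;U_{il}).
\]
Each of the $k$ factors contributes a quadratic part of order $1/k$. Hence
\begin{equation}\label{q}
q_i\in\mathcal P,\qquad|q_i|\le e^{C\|z\|^2},\qquad E[q_ie^{\theta_jS_j}]=e^{\theta_j^2/2}.
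\end{equation}

The second function measures how far $S_i$ is from Gaussian. Let $\phi(t)=e^{-t^2/2}\cosh t$ and $u_i=1-\phi(\theta_i/\sqrt k)^k$. We have $\phi\in\mathcal P$, $|\phi(t)|\le e^{|\mathrm{Im}\,t|^2/2}$, and $\phi(t)<1$ for real $t\ne0$. So $d(t)=(1-\phi(t))/t^4$, with $d(0)=1/12$, is regular. Summing a geometric series,
\[
u_i=\frac{\theta_i^4}{k}\,p(\theta_i),\qquad p(t)=d(t/\sqrt k)\,\frac1k\sum_{l=0}^{k-1}\phi(t/\sqrt k)^l .
\]
Here $p\in\mathcal P$ and $|p(t)|\le Ce^{|\mathrm{Im}\,t|^2}$. Since $t^4+e^{-\lambda t^2}$ is regular,
\[
u_i^+=u_i+k^{-1}e^{-\lambda\theta_i^2}p(\theta_i)\in\mathcal P .
\]

\subsection{An approximate solution}
Most of the time an encoder will add $S_i$ and a very small noise. This action is described by
\[
B_i=e^{\theta_iS_i}(1+c_i\sigma_iK_i),\qquad K_i=E\big[e^{-x^2}\sin(\sqrt\delta\,\theta_ix)\big],\quad x\sim\N(s_i,h).
\]
If $|c_i|\le e^{-1/2}$, then $B_i$ has type $(\delta,1/h)$. Indeed, given $x$, take $\tau=\delta\min(x^2,1)$ and $Z=S_i+y$, where the density of $y$ with respect to $\N(0,\tau)$ is
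\[
1+c_i\sigma_i\,e^{\delta x^2/(2\tau)-x^2}\sin(\sqrt\delta\,xy/\tau)\ge0 .
\]

To choose $c_1,c_2$, let $\mathcal I$ be the polynomial ideal generated by the coprime cubics $\theta_1s_1^2$ and $\theta_2s_2^2$. By counting dimensions, $\mathcal I$ contains all forms of degree five and a hyperplane of the forms of degree four. The quartic $\theta_1s_1\theta_2s_2$ is not in $\mathcal I$. For if it were $\ell_1\theta_1s_1^2+\ell_2\theta_2s_2^2$ with linear $\ell_i$, then $\theta_js_j$ would divide $\ell_i$, forcing $\ell_1=\ell_2=0$.

Write $\Psi(z)=e^{-z^T\Sigma_\gamma z/2}Ee^{\theta_1U_{11}+\theta_2U_{21}}=1+\psi(z)+O(\|z\|^6)$, where $\psi$ is a quartic form. There is a constant $c_*$ with $\psi+c_*\theta_1s_1\theta_2s_2\in\mathcal I$. Choose $|c_1|=|c_2|$ with $\gamma\delta c_1c_2=c_*/k$, which is allowed for large $k$. Then
\begin{equation}\label{BB}
\langle B_1,B_2\rangle=\Psi(z/\sqrt k)^k(1+\gamma c_1c_2K_1K_2).
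\end{equation}
At $h=0$ we have $K_i=\sqrt\delta\,\theta_is_i+O(\|z\|^4)$. So at $h=0$ the Taylor polynomial of degree four of $\langle B_1,B_2\rangle-1$ lies in $\mathcal I$.

The remaining actions use the three weak pairs $(\omega_1^l,\omega_2^l)$. Put
\[
\eta_1=\omega_1^1+\omega_1^3,\quad \eta_2=\omega_2^2-\frac{\gamma}{c_0}\omega_2^1,\quad
\eta_1'=\frac{\gamma(\lambda-1)}{c_0}\omega_1^2,\quad \eta_2'=\frac{\gamma(\lambda-1)}{c_0}\omega_2^3 .
\]
Let $V_i=\exp\big(\theta_i\eta_i+(1-\mathrm{Var}\,\eta_i)\theta_i^2/2+\gamma\theta_1\theta_2\big)$, and define $V_i'$ likewise from $\eta_i'$. Both are in $\mathcal P$. A direct computation, with \eqref{q}, gives
\begin{equation}\label{tab}
\begin{gathered}
\langle V_1,V_2\rangle=1,\qquad\langle V_1,B_2\rangle=1-u_2,\qquad\langle q_1V_1,B_2\rangle=\langle q_1V_1',B_2\rangle=1,\\
\langle V_1',V_2\rangle=e^{\gamma\lambda\theta_1\theta_2},\qquad\langle V_1',V_2'\rangle=e^{\gamma\theta_1\theta_2},
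\end{gathered}
\end{equation}
and the same with the encoders exchanged.

With $y_i=s_i^2+2h$, the weight of the action $B_i$ is
\[
w_i=(1+(\lambda-\delta)y_i)\,e^{-\lambda y_i}.
\]
Its polynomial factor is regular. Hence $w_i\in\mathcal P$, and as a function of $s_i$ alone it has type $(0,\Lambda)$. The function $g_i=(1-w_i)/y_i$ is entire. For real $s_i$ we have $w_i\le e^{-\delta y_i}$ and $e^{-\lambda y_i}\ge1-\lambda y_i$, so
\begin{equation}\label{g}
\frac{\delta}{1+y_i}\le g_i\le\delta+\lambda^2y_i .
\end{equation}
The approximate solution is
\begin{equation}\label{A}
A_i=w_iB_i+(1-w_i)\big[(1+u_i^+w_i-n_i)V_i+u_j^+w_jq_iV_i'\big].
\end{equation}
Here $n_i=e^{-\lambda\theta_i^2}\,(u_i^+w_i+u_j^+w_jq_i)|_{\theta_i=0}$, where the restriction is taken with $s_i$ held fixed. This choice makes $A_i=1$ on $\theta_i=0$.

To estimate the error, write $F\in\mathcal D(a)$ if $F$ is entire and
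\[
|F(z)|\le C_1\exp\big(-a\|\mathrm{Re}\,z\|^2+C_2\|\mathrm{Im}\,z\|^2\big),
\]
where $C_1,C_2$ do not depend on $k,h$, and $C_2$ does not depend on $\delta$. Call $F$ \emph{moderate} if $F\in\mathcal D(-C)$, and \emph{localized} if $F\in\mathcal D(c\lambda-C)$. Here $c,C>0$ depend only on $\rho$ and may change from line to line. Call $F$ \emph{negligible} if $kF$ is localized. Each of the three classes is preserved under multiplication by a moderate function.

The functions $w_i$, $g_i$, $q_i$, $ku_i$, $ku_i^+$ and $k(\langle B_1,B_2\rangle-1)$ are moderate. For the last one, use \eqref{BB} with $|\Psi|\le e^{C\|z\|^2}$ and $|\Psi-1|\le C\|z\|^4e^{C\|z\|^2}$. The functions
\[
w_1w_2,\qquad w_ie^{-\lambda\theta_i^2},\qquad w_ie^{\gamma\lambda\theta_1\theta_2},\qquad kn_i
\]
are localized. For the third, note that $s_i^2-\gamma\theta_1\theta_2=s_i^2-s_i\theta_i+\theta_i^2$ is positive definite. For the fourth, note that $s_j=\theta_j=s_i/\gamma$ on $\theta_i=0$. All these functions are analytic in $h$, and the bounds hold for complex $|h|\le1/10$.

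Expand $\langle A_1,A_2\rangle$ by \eqref{tab}, modulo negligible functions. There are three groups of terms.
\begin{itemize}
\item In the terms without $V_1',V_2'$, we may replace $\langle B_1,B_2\rangle$ by $(1-u_1)(1-u_2)$, $u_i^+w_i$ by $u_iw_i$, and $n_i$ by $0$. Their sum becomes $(1-w_1^2u_1)(1-w_2^2u_2)$, which is congruent to $1-w_1^2u_1-w_2^2u_2$.
\item The term that pairs $V_i'$ with $B_j$ is $(1-w_i)u_j^+w_j^2$. It is congruent to $w_j^2u_j$.
\item The terms that pair $V_i'$ with $V_j$ or $V_j'$ contain $u_j^+w_je^{\gamma\lambda\theta_1\theta_2}$ or $u_j^+w_1w_2$. They are negligible.
\end{itemize}
Therefore the error $\mathcal E=1-\langle A_1,A_2\rangle$ is negligible.

\subsection{Cancelling the error}
We claim that
\begin{equation}\label{div}
\mathcal E=\mathcal E_1+\mathcal E_2,\qquad\mathcal E_i=\theta_i(s_i^2P_i+hP_i'),
\end{equation}
with negligible $P_i,P_i'$. If $F(0)=0$, then
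\begin{equation}\label{dq}
F=\theta_1\,\frac{F(\theta_1,\theta_2)-F(0,\theta_2)}{\theta_1}+\theta_2\,\frac{F(0,\theta_2)}{\theta_2}.
\end{equation}
By the maximum principle, the quotients inherit any bound of the form $C(1+\|z\|)^Ce^{C\|\mathrm{Im}\,z\|^2}$. Their order of vanishing at the origin is at most one less than that of $F$.

Suppose $k\mathcal E\in\mathcal D(a)$, and put $F_h=ke^{az^2}\mathcal E\in\mathcal D(0)$. At $h=0$ the difference $A_i-B_i$ is divisible by $\theta_is_i^2$. By the choice of $c_1,c_2$, the Taylor polynomial of degree four of $F_0$ therefore lies in $\mathcal I$. Its coefficients are bounded, by Cauchy's estimates. Five applications of \eqref{dq} write the remainder as a combination of monomials of degree five, which also lie in $\mathcal I$. Next, $(F_h-F_0)/h$ is in $\mathcal D(0)$ by Schwarz's lemma in $h$. It vanishes at $z=0$, so \eqref{dq} applies to it. Multiplying by $e^{-az^2}/k$ proves \eqref{div}.

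Let $A_i'=A_i+\mathcal E_iq_iV_i$. By \eqref{tab} and \eqref{A},
\[
\langle q_1V_1,A_2\rangle-1=\langle q_1V_1,A_2-B_2\rangle
\]
is $1-w_2$ times a moderate function that vanishes on $\theta_2=0$. (The factor $e^{\gamma\lambda\theta_1\theta_2}$ occurs in it only together with $w_1$.) So it equals $\theta_2y_2H_2$ with $H_2$ moderate. Define $H_1$ symmetrically. Then
\begin{align*}
1-\langle A_1',A_2'\rangle&=-\mathcal E_1\theta_2y_2H_2-\mathcal E_2\theta_1y_1H_1-\mathcal E_1\mathcal E_2E[q_1q_2]\\
&=\sum_{l,l'=1}^2\pi_{1l}\,\pi_{2l'}\,M_{ll'},
\end{align*}
where $\pi_{i1}=\theta_is_i^2$, $\pi_{i2}=\theta_ih$, and the $M_{ll'}$ are deterministic and negligible. Now fix $\lambda$ so large that $kM_{ll'}$, $kq_iP_i$, $kq_iP_i'$ and $kg_in_i$ are all in $\mathcal D(2)$.

The last four bit pairs $(\sigma_1^{ll'},\sigma_2^{ll'})$ remove what is left. Define
\begin{align*}
\alpha_1&=A_1'+\frac{\sqrt k}{\gamma}\,e^{z^2}V_1\sum_{l,l'}\sigma_1^{ll'}\pi_{1l}M_{ll'},\\
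\alpha_2&=A_2'+\frac1{\sqrt k}\,e^{-z^2}V_2\sum_{l,l'}\sigma_2^{ll'}\pi_{2l'} .
\end{align*}
These pairs are centered and independent of all other variables, and $\langle V_1,V_2\rangle=1$. Hence \eqref{goal} holds exactly.

\subsection{Positivity and part (b)}
Collecting terms,
\begin{equation}\label{fin}
\begin{split}
\alpha_i={}&w_iB_i+y_ig_i\big[u_i^+w_iV_i+u_j^+w_jq_iV_i'\big]\\
&+V_i\big[(s_i^2+h)(g_i+P)+h(g_i+P')\big].
\end{split}
\end{equation}
Here $P,P'$ depend on encoder $i$'s bits and are real for real $z$, and $\sqrt kP,\sqrt kP'\in\mathcal D(1/2)$.

Apply \eqref{inv} to $g_i+P$, with variance $1/\Lambda$ in $\theta_i$ and variance $h$ in $s_i$. We can take $\Lambda$ independent of $\delta$, because $C_2$ is. At a real point $(\theta,x)$ we then have $|\tilde P|\le Ck^{-1/2}e^{-cx^2}$.

The function $g_i$ depends on $s_i$ only, and $|g_i|\le C(1+|s_i|^2)^{-1}e^{C|\mathrm{Im}\,s_i|^2}$. By \eqref{g} it is regular, with a constant depending on $\delta$. For small $h$ this gives $\tilde g_i\ge\delta/(4+2x^2)$. So for $k$ large and all small $h$, $\tilde g_i+\tilde P\ge0$, and $g_i+P$ has type $(\Lambda,1/h)$. The same holds for $g_i+P'$, and $g_i$ has type $(0,1/h)$.

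Finally, $s_i^2+h=E[x^2]$ for $x\sim\N(s_i,h)$. So $s_i^2+h$ and $y_i$ have type $(0,1/h)$. Every term of \eqref{fin} therefore has type $(2\Lambda,3/h)$, provided $1\le\Lambda\le1/h$. Since $3/h=1/v$, part (a) holds with $L=2\Lambda$, which does not depend on $\delta$.

When the input has mean $s$, the rule uses the first term of \eqref{fin} with probability $w_i$ evaluated at $s$. That term contributes at most $\delta(s^2+h)$ to $E[\tau_i]$. The other terms contribute at most $L(1-w_i)$. For $|s|\le\sqrt v$ we have $y_i\le3h$, and \eqref{g} gives
\[
E[\tau_i]\le2\delta h+L(3\delta h+9\lambda^2h^2).
\]
This is at most $\epsilon h/3=\epsilon v$ when $\delta$ and $h$ are small enough, which proves (b).\hfill$\blacksquare$

\end{document}
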